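# Near-Optimal Learning in Monotone Games with Heterogeneous Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast learning rules for games assume that the players update in lockstep. We study $N$ players who update at unknown, time-varying speeds, each at least once in any $B$ ticks of a clock that none of them can read. A player sees only its own gradient. Unequal speeds reweight the game and can make gradient play diverge, much as unequal local work biases federated minimax optimization. The federated remedy is to normalize each client's progress over a round, but here no server announces the rounds. We show that the players can create rounds themselves, by making excursions from a snapshot at which all but one of them have zero shifted residual. A player who fails to notice a round then had nothing to contribute to it. The resulting randomized rule settles at an $\epsilon$-equilibrium of any Lipschitz monotone game on a compact domain in $\mathrm{poly}(N,B)\cdot\tilde O(1/\epsilon)$ ticks. For strongly monotone games with condition number $\kappa$, it needs $\mathrm{poly}(N,B)\cdot\tilde O(\kappa)$ ticks. Both exponents are optimal, even for players who share a clock.

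## 1 Introduction

Monotone games include convex-concave minimax problems, zero-sum polymatrix games and standard models of Cournot competition. When the players move simultaneously, they can reach an $\epsilon$-equilibrium in $O(1/\epsilon)$ steps using only their own gradients (Cai and Zheng, 2023).

Independent agents rarely move simultaneously. The classical model for this is *partial asynchronism* (Bertsekas and Tsitsiklis, 1989): every agent acts at least once in any $B$ consecutive ticks, and the schedule is otherwise arbitrary. Z. Wang et al. (2025) showed that gradient play can converge synchronously and yet diverge in this model. They proved convergence for *quasidominant* games, in which each player's own curvature outweighs the influence of all the others, and left other classes of games open. Quasidominance excludes even the zero-sum game $x_1x_2$. We ask whether the synchronous rates can be recovered for all monotone games.

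Our starting point is the treatment of system heterogeneity in federated minimax optimization by Sharma, Panda and Joshi (2023). They observe that unequal numbers of local steps reweight the objective, and they make each client's weight in a round independent of its step count. Their algorithm for the concave case also holds a snapshot fixed over many rounds, and its analysis uses concavity only at the solution. We adapt all three ideas to a setting with no server.

**Table 1.** Ticks needed to reach accuracy $\epsilon$, showing only the dependence on $\epsilon$ and $\kappa$.

| Work | Games | Schedule | Ticks |
|---|---|---|---|
| Cai and Zheng (2023) | monotone | synchronous | $O(1/\epsilon)$ |
| Zhou et al. (2018) | variationally stable | random, fixed rates | asymptotic |
| Z. Wang et al. (2025) | quasidominant | partially asynchronous | $\tilde O(1/\epsilon^2)$, in distance |
| **Theorem 1** | strongly monotone | partially asynchronous | $O(\kappa\log^2(\kappa/\epsilon))$ |
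| **Corollary 1** | monotone | partially asynchronous | $O(\epsilon^{-1}\log^2(1/\epsilon))$ |

**Contributions.** Player $i$ picks $x_i\in X_i$ to minimize a cost $f_i(x)$ that is convex in $x_i$. With $F_i=\nabla_{x_i}f_i$ and $X=\prod_iX_i$, a Nash equilibrium is a point $x^*\in X$ such that
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X.\tag{1}$$

- We give one rule, run by all players, that needs no identities, messages, common clock or observation of other players' actions.
- We prove that actual play almost surely stops at an $\epsilon$-equilibrium. The stopping time has geometric tails and is nearly linear in $\kappa$, or in $1/\epsilon$ for merely monotone games.
- A standard lower bound shows that these exponents cannot be improved. Asynchrony therefore costs a polynomial in $N$ and $B$, and logarithms, but nothing in the exponent.

## 2 Related Work

### 2.1 Games with common rounds

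Nemirovski (2004) obtained the $O(1/\epsilon)$ complexity for monotone problems by solving each proximal step through a contraction. Ouyang and Xu (2021) give matching lower bounds. Last-iterate guarantees for learning players are due to Cai et al. (2022) and Cai and Zheng (2023). Ao et al. (2022) allow delayed feedback in zero-sum polymatrix games, but every player updates in every round. Yoon et al. (2025) let players take local steps between synchronizations by a server.

### 2.2 Asynchronous updates

Contractions in a maximum norm tolerate arbitrary schedules (Chazan and Miranker, 1969; Bertsekas and Tsitsiklis, 1989). Quasidominance is a condition of this type. Beyond it, existing methods typically restrict the schedule or coordinate the agents. Zhou et al. (2018) divide each gradient by the player's update probability. Cyclic methods update every block once per pass (Chow et al., 2017; Wei et al., 2026). Combettes and Eckstein (2018) allow general schedules but use a global coordination step. Borkar (1998) balances update frequencies asymptotically through decreasing local step sizes. Agents who can exchange messages can simply run a synchronizer (Awerbuch, 1985).

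**Relation to earlier ideas.** Normalized aggregation is due to J. Wang et al. (2020), and the snapshot to Deng and Mahdavi (2021). Sharma et al. (2023) combined them. We normalize implicitly, through an anchored local problem as in Li et al. (2020). We also borrow random access (Abramson, 1970), one-bit signals (Cornejo and Kuhn, 2010), coordination through play (Daskalakis et al., 2011), and search driven by dissatisfaction (Young, 2009).

The obstacle in our setting is that a game is not a reliable channel. One player's influence on another may run one way only, and may vanish when a third player moves. We therefore do not try to make everyone hear each round. The new steps are to make missed rounds harmless (Lemma 3) and to return to the snapshot without starting a spurious round (Lemma 2).

## 3 Preliminaries

**Notation.** Norms are Euclidean. $\Pi_i$ is the projection onto $X_i$, and $\mathcal N_i(u)$ is the normal cone of $X_i$ at $u$. We write $S_i(u,g)$ for the shortest vector in $g+\mathcal N_i(u)$. Global time is counted in *ticks*. A player's own activations are its *steps*.

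**Convergence metric.**

**Definition 1.** Let $\mathrm{res}_i(x)=\|S_i(x_i,F_i(x))\|$ and $\mathrm{res}(x)^2=\sum_i\mathrm{res}_i(x)^2$. A point $x\in X$ is an *$\epsilon$-equilibrium* if $\mathrm{res}(x)\le\epsilon$.

This is the tangent residual of Cai et al. (2022). It satisfies $\langle F(x),x-y\rangle\le\mathrm{res}(x)\|x-y\|$ for all $y\in X$, so it bounds the gain from any deviation.

**Assumption 1 (Smoothness).** Each $X_i\subset\mathbb R^{d_i}$ is nonempty, compact and convex. The set $X$ has diameter at most $D$, and $F$ is $L$-Lipschitz on $X$.

**Assumption 2 (Partial asynchronism).** Each player is active at least once in any $B$ consecutive ticks. The schedule is unknown to the players and independent of their random choices.

**Assumption 3 (Feedback).** A player $i$ that is active at tick $t$ receives the *reading* $\tilde F_i(x(t))$ and then chooses $x_i(t+1)$. Inactive players keep their actions. Here $\tilde F_i$ is a fixed map with $\|\tilde F_i(x)-F_i(x)\|\le\theta$ on $X$.

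Assumption 3 covers exact gradients and deterministically rounded ones. The players know $N,B,L,D$, the target $\epsilon\le LD$, and the modulus $\mu$ in the strongly monotone case. They do not know $t$.

## 4 Algorithm for Games with Heterogeneous Clocks

### 4.1 Limitations of gradient play

Suppose player $i$ takes $\tau_i$ small gradient steps in some period. The profile then moves along $-(\tau_iF_i)_i$ rather than $-F$. For the game $x_1x_2$, the limiting dynamics are $\dot x_1=-\tau_1x_2$ and $\dot x_2=\tau_2x_1$, which conserve $\tau_2x_1^2+\tau_1x_2^2$. Switching between the speeds $(1,2)$ and $(2,1)$ at the axes multiplies the distance to equilibrium by $\sqrt2$ every quarter turn. Dividing by $\tau_i$ would repair this, but the players cannot agree on the period over which to count.

### 4.2 Proposed normalized algorithm

Play is organized in *sessions*, each started by a *leader* whose residual is large. Let $\hat x$ be the profile at that moment, called the *snapshot*. Every other player subtracts its residual vector $s_i$ at $\hat x$ from its gradient. Solving this shifted game removes the leader's residual without increasing anyone else's, so $N$ sessions suffice.

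A session consists of $R$ rounds. In each round the leader leaves the snapshot, and any player whose reading changes joins in. The participants solve a proximal step together. Each one's output is a single step of size $\eta$ from its anchor, however often it moved. A player who does not join has an unchanged reading, so its shifted residual is zero.

After each round the players return to the snapshot by slow random switching. The following alarm detects departures but, with high probability, ignores such returns.

**Alarm.** A player's *window* is its last $W+w$ readings, including the current one. Its alarm *rings with baseline $b$* if the window is full, the oldest $w$ readings all equal $b$, and the newest $w$ all differ from $b$.

**Fade$(u,u')$.** For $k=1,\dots,\Lambda$, at step $k$ play $u'$ with probability $k/\Lambda$ and $u$ otherwise, independently.

---

**Algorithm 1: Normalized snapshot play (player $i$).** Set $\hat x_i=x_i(0)$ and repeat the following phases.

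1. **Wait.** Play $\hat x_i$. At each step, with reading $g$, toss a coin with success probability $p$.
   - If it succeeds and $\|S_i(\hat x_i,g)\|>\epsilon/(2\sqrt N)$, become a leader and set $s_i=0$.
   - Otherwise, if the alarm rings with baseline $b$, become a follower and set $s_i=S_i(\hat x_i,b)$.
2. **Session** ($Q$ steps, starting with the step that ended the wait). Set $z_i=\hat x_i$ and start a Round at once.
   - A leader starts $R$ Rounds in total, $G$ steps apart.
   - A follower starts a Round whenever its alarm rings outside a Round.
   - Outside Rounds, play $\hat x_i$. Abandon any Round that is unfinished when the Session ends.
3. **Commit.** If at most $R/2$ Rounds were started, reset $z_i=\hat x_i$. Run Fade$(\hat x_i,z_i)$ and set $\hat x_i=z_i$.
4. **Sleep.** Play $\hat x_i$ for $Z$ steps.

**Round.**

- (a) Let $k$ be the number of steps since the start of the player's previous Round in this Session, or $0$ if there is none. Set $m=\lfloor k/(2BG)\rfloor$ and the anchor $a_i=\hat x_i+(1-\lambda)^m(z_i-\hat x_i)$.
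- (b) For $W$ steps, starting with the current one, use the reading $g$ to compute the *candidate* $\Pi_i(a_i-\eta(g-s_i))$. Move there if it is more than $6\eta\theta$ from the current action. Store the last candidate as $z_i$.
- (c) Hold the current action $u$ for $4BW$ steps. Then run Fade$(u,\hat x_i)$.

---

The discount in (a) makes a player forget an outdated iterate after missing rounds. It needs only a rough count of those rounds, which the player's own step count supplies. The Sleep phase ends any disorder caused by overlapping sessions. All parameters are listed in Appendix A.

## 5 Convergence Results

We say that play has *settled* by tick $t$ if $x(t)$ is an $\epsilon$-equilibrium and $x(t')=x(t)$ for all $t'\ge t$. Below, $C$ is an absolute constant and $\delta\in(0,1)$.

### 5.1 Strongly monotone case

**Assumption 4.** For some $\mu\in(0,L]$ and all $x,y\in X$, $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$. We write $\kappa=L/\mu$.

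**Theorem 1.** *Let Assumptions 1–4 hold, with $\theta$ and the parameters of Algorithm 1 as in Appendix A. With probability at least $1-\delta$, play settles within*
$$C\,N^8B^{10}\,\kappa\,\log^2\!\Big(\frac{2NB\kappa LD}{\epsilon}\Big)\log\frac2\delta$$
*ticks.*

The proof is in Appendix B.

**Remark 1.** The algorithm does not depend on $\delta$, so it settles almost surely. The bound does not depend on the dimensions $d_i$. The tolerance $\theta$ is inverse polynomial in the problem parameters, so infinite precision is not needed.

### 5.2 Monotone case

**Corollary 1.** *Let Assumptions 1–3 hold and let $F$ be monotone. Suppose each player adds $\frac{\epsilon}{2D}(x_i-x_i(0))$ to its readings and runs Algorithm 1 with target $\epsilon/2$. Take $\theta$ and the other parameters to be those of this regularized game. With probability at least $1-\delta$, play settles at an $\epsilon$-equilibrium of the original game within*
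$$C\,N^8B^{10}\,\frac{LD}{\epsilon}\,\log^2\!\Big(\frac{2NBLD}{\epsilon}\Big)\log\frac2\delta$$
*ticks.*

### 5.3 Optimality of the exponents

**Proposition 1.** *Fix integers $B,k\ge1$, a tolerance $\theta>0$, and any randomized rule, even one with a common clock and communication. There is a two-player zero-sum game satisfying Assumptions 1–3, with $F$ monotone, $L=1$ and $D=3$, on which the following holds with probability at least $1/2$:*
$$\mathrm{res}(x(t))\ge\frac1{12k}\quad\text{for all }t\le(2k-1)B.$$
*The same holds, with $1/(24k)$ as the bound, for a strongly monotone game with $\kappa\le49k$.*

Thus $\Omega(BLD/\epsilon)$ and $\Omega(B\kappa)$ ticks are necessary in the worst case. This is the usual chain argument (Ouyang and Xu, 2021), with random rotations as in Woodworth and Srebro (2016). We include it in Appendix C for completeness.

**Remark 2.** The bounds match in $\kappa$ and $1/\epsilon$ up to logarithms, but not in $N$ and $B$. We have not optimized the factor $N^8B^{10}$.

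## 6 Conclusion

Players who see only their own gradients, and who run at arbitrary bounded speeds, can solve monotone games with the optimal synchronous exponents. The federated principle of weighting a round independently of local work survives the removal of the server. Our analysis requires repeatable, undelayed feedback, a known bound $B$, and a schedule that does not react to the players' coins. Relaxing these requirements, and finding the right dependence on $N$ and $B$, remain open.

## References

- Abramson. The ALOHA system. AFIPS, 1970.
- Ao, Cen, Chi. Asynchronous gradient play in zero-sum multi-agent games. arXiv:2211.08980, 2022.
- Awerbuch. Complexity of network synchronization. J. ACM, 1985.
- Bertsekas, Tsitsiklis. *Parallel and Distributed Computation*. 1989.
- Borkar. Asynchronous stochastic approximations. SIAM J. Control Optim., 1998.
- Cai, Oikonomou, Zheng. Finite-time last-iterate convergence for learning in multi-player games. NeurIPS, 2022.
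- Cai, Zheng. Doubly optimal no-regret learning in monotone games. ICML, 2023.
- Chazan, Miranker. Chaotic relaxation. Linear Algebra Appl., 1969.
- Chow, Wu, Yin. Cyclic coordinate update algorithms for fixed-point problems. SIAM J. Sci. Comput., 2017.
- Combettes, Eckstein. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. Math. Program., 2018.
- Cornejo, Kuhn. Deploying wireless networks with beeps. DISC, 2010.
- Daskalakis, Deckelbaum, Kim. Near-optimal no-regret algorithms for zero-sum games. SODA, 2011.
- Deng, Mahdavi. Local stochastic gradient descent ascent. AISTATS, 2021.
- Li, Sahu, Zaheer, Sanjabi, Talwalkar, Smith. Federated optimization in heterogeneous networks. MLSys, 2020.
- Nemirovski. Prox-method with rate of convergence $O(1/t)$. SIAM J. Optim., 2004.
- Ouyang, Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program., 2021.
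- Sharma, Panda, Joshi. Federated minimax optimization with client heterogeneity. arXiv:2302.04249, 2023.
- J. Wang, Liu, Liang, Joshi, Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.
- Z. Wang, Yi, Zavlanos, Johansson. First- and zeroth-order learning in asynchronous games. arXiv:2508.09111, 2025.
- Wei, Cai, Diakonikolas. Adaptive delayed-update cyclic algorithm for variational inequalities. arXiv:2603.29128, 2026.
- Woodworth, Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Yoon, Choudhury, Loizou. Multiplayer federated learning. NeurIPS, 2025.
- Young. Learning by trial and error. Games Econ. Behav., 2009.
- Zhou, Mertikopoulos, Athey, Bambos, Glynn, Ye. Learning in games with lossy feedback. NeurIPS, 2018.

# Appendix

Appendix A fixes the parameters and records two basic facts. Appendix B proves the upper bounds, and Appendix C the lower bound.

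## A Background

### A.1 Parameters

Set
$$\eta=\frac1{8L\sqrt N},\qquad\lambda=\frac{\eta\mu}2,\qquad\sigma=\frac{\epsilon}{24LN^2},\qquad\theta=\frac{\mu\lambda\sigma^2}{72B^2\sqrt N D}.$$
Since $\epsilon\le LD$, we have $3\theta\le L\sigma$ and $\theta\le\epsilon/(4\sqrt N)$. For an integer $\ell\ge1$, set
$$w=B\ell+1,\qquad W=8N^2B^2\ell,\qquad\Lambda=8NBW,\qquad G=3B\Lambda,$$
$$R=2\lceil8B^2\ell/\lambda\rceil+1,\qquad Q=BGR,\qquad Z=4NBQ,\qquad T=2BZ,\qquad p=\frac1{8N^2T}.$$
Then $T=O(N^{9/2}B^9\kappa\ell^2)$. Choose the least $\ell$ for which
$$8^{-\ell}D\le8\eta\theta,\qquad2D^2e^{-\ell}\le\lambda\sigma^2,\qquad(3/4)^\ell\le p.\tag{2}$$
This gives $\ell=O(\log(2NB\kappa LD/\epsilon))$.

### A.2 Basic facts

Consecutive steps of a player are between $1$ and $B$ ticks apart. Since $w\le W$, a window at tick $t$ contains only readings from $[t-2BW,t]$.

For any vector $s$, problem (1) with $F-s$ in place of $F$ has a solution $x^\circ$, because $X$ is compact and convex and $F$ is continuous. Under Assumption 4, if $y\in X$ and $v_i\in F_i(y)-s_i+\mathcal N_i(y_i)$ for all $i$, then
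$$\langle v,y-x^\circ\rangle\ge\mu\|y-x^\circ\|^2.\tag{3}$$
This one-point inequality is our only use of monotonicity.

## B Convergence of Algorithm 1

We state four lemmas in B.1, deduce Theorem 1 and Corollary 1 in B.2, and prove the lemmas in B.3.

### B.1 Intermediate lemmas

Call tick $t\ge2BW$ *clean* if all players are waiting when it begins and the profile is constant on $[t-2BW,t]$. After a clean tick no alarm rings, and the ticks remain clean, until a leader appears.

Suppose player $j$ becomes a leader at a clean tick $t_1$, with profile $\hat x$. Put $b_i=\tilde F_i(\hat x)$, $s_j=0$, and $s_i=S_i(\hat x_i,b_i)$ for $i\ne j$. The leader starts its Rounds at ticks $t_1<\dots<t_R$, where $G\le t_{r+1}-t_r\le BG$.

Call a tick in $[t_1,t_1+T)$ *quiet* if it lies in none of the intervals $[t_r,t_r+4BW)$. The *reference run* is the run on $[t_1,t_1+T)$ in which no further leader appears and alarms at quiet ticks are ignored.

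**Lemma 1 (Structure of a round).** *In the reference run, each $r\le R$ has a set of participants $\mathcal C_r\ni j$ and a profile $x^r$ with the following properties.*

1. *Each $i\in\mathcal C_r$ starts one Round in $[t_r,t_r+W)$ and completes it by $t_r+2B\Lambda$. No other Rounds occur.*
2. *The profile equals $x^r$ on $[t_r+W,t_r+4BW]$.*
3. *Each $i\in\mathcal C_r$, with anchor $a_i^r$, stores $y_i^r=\Pi_i(a_i^r-\eta(\tilde F_i(x^r)-s_i))$, and $\|y_i^r-x_i^r\|\le6\eta\theta$.*
4. *Each $i\notin\mathcal C_r$ has $x_i^r=\hat x_i$ and $\tilde F_i(x^r)=b_i$.*

*These objects, and the starting times and endpoints of all Fades, do not depend on the coins used in Fades. Tick $t_1+T$ is clean.*

**Lemma 2 (Fades are silent).** *In the reference run, the probability that an alarm rings at some quiet tick is at most $1/(8N)$.*

**Lemma 3 (Progress in a session).** *In the reference run, $x^+=x(t_1+T)$ satisfies*
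$$\mathrm{res}_j(x^+)\le\frac{\epsilon}{4N^{3/2}},\qquad\mathrm{res}_i(x^+)\le\mathrm{res}_i(\hat x)+\frac{\epsilon}{4N^{3/2}}\quad(i\ne j).$$

**Lemma 4 (Recovery).** *In any run, if no leader appears in $[t,t+T)$, then tick $t+T$ is clean.*

### B.2 Proof of Theorem 1

Attach an independent coin with success probability $p$ to every pair (tick, player), to be used if that player is active and waiting. Reveal these coins in lexicographic order. Any $NT$ of them all fail with probability at least $1-NTp=1-1/(8N)$.

At a clean tick with profile $x$, call player $i$ *satisfied* if $\|S_i(x_i,\tilde F_i(x))\|\le\epsilon/(2\sqrt N)$. This norm is within $\theta$ of $\mathrm{res}_i(x)$. If everyone is satisfied, then $\mathrm{res}(x)\le\epsilon$ and no leader ever appears again, so play has settled.

Condition on the history before an arbitrary tick $t$. By Lemma 4, tick $t+T$ is clean except with probability $1/(8N)$. From a clean tick with an unsatisfied player, consider three events in turn:

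- A leader appears within $B\lceil\ln(8N)/p\rceil$ ticks, say at $t_1$.
- All coins after the leader's, up to tick $t_1+T-1$, fail.
- No alarm rings at a quiet tick of the reference run.

Each fails with conditional probability at most $1/(8N)$, the last by Lemma 2. If all three hold, the actual run equals the reference run. It then ends at a clean tick, and Lemma 3 applies.

Repeat this for at most $N$ sessions. The total failure probability is at most $1/(8N)+3/8\le1/2$. If nothing fails, Lemma 3 shows that a player who led one of these sessions has residual at most $N\cdot\epsilon/(4N^{3/2})=\epsilon/(4\sqrt N)$ after that session and after each later one. It is therefore satisfied and does not lead again. Hence everyone is satisfied after at most $N$ sessions.

So, from any history, play settles with probability at least $1/2$ within
$$T+N\big(B\lceil\ln(8N)/p\rceil+T\big)=O\big(N^3BT\log(2N)\big)=O(N^8B^{10}\kappa\ell^2)$$
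ticks. Applying this to $\lceil\log_2(1/\delta)\rceil$ consecutive periods proves the theorem. ∎

**Proof of Corollary 1.** Let $\mu=\epsilon/(2D)\le L/2$. The map $F(x)+\mu(x-x(0))$ is $\mu$-strongly monotone and $(3L/2)$-Lipschitz, so we may take $\kappa=3LD/\epsilon$. The modified readings satisfy Assumption 3 for this map. Its residual differs from that of $F$ by at most $\mu D=\epsilon/2$. Apply Theorem 1. ∎

### B.3 Proofs of the intermediate lemmas

**Proof of Lemma 1.** We use induction on $r$. The hypothesis is that the profile equals $\hat x$ on $[t_r-2BW,t_r]$ and that all earlier Rounds have finished. It holds for $r=1$ because $t_1$ is clean. No Commit starts before $t_1+Q\ge t_R+G$. So during round $r$, every player other than the leader responds to its alarm unless it is already in a Round.

*Who joins.* At any tick in $[t_r,t_r+W)$, the oldest $w$ readings in player $i$'s window predate $t_r$ and equal $b_i$. In this range, $i$ therefore joins exactly when it first has $w$ consecutive readings different from $b_i$. A new follower obtains the shift $s_i$ defined above. Everyone who joins stays in part (b) of the Round throughout this range.

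Let $V=B(\ell+N+1+w)\le5NB^2\ell$. At most $N-1$ players join after $t_r$, and $W-2\ge NV+N-1$. Hence $[t_r+1,t_r+W-2]$ contains an interval $I$ of $V$ ticks in which nobody joins. Let $\mathcal C$ be the set of players who joined before $I$.

*Motion stops during $I$.* Fix the players outside $\mathcal C$ at $\hat x$. The map with blocks $\Pi_i(a_i^r-\eta(F_i(x)-s_i))$, $i\in\mathcal C$, is a contraction in the norm $\max_i\|x_i\|$, with factor $\eta L\sqrt N=1/8$. Let $u^*$ be its fixed point, and let $M(t)=\max_{i\in\mathcal C}\|x_i(t)-u_i^*\|$.

A candidate computed at tick $t\in I$ is within $M(t)/8+\eta\theta$ of $u_i^*$. The player's next action is thus within $M(t)/8+7\eta\theta$ of $u_i^*$, whether or not it moves. It follows that $(M-8\eta\theta)_+$ never increases, and shrinks by a factor of $8$ every $B$ ticks. By (2), $M\le16\eta\theta$ after the first $B\ell$ ticks of $I$.

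From then on, all of player $i$'s candidates are within $3\eta\theta$ of $u_i^*$, and so within $6\eta\theta$ of one another. Each player therefore moves at most once more in $I$. One of the next $N+1$ blocks of $B$ ticks contains no move. Call its profile $x^r$. Every member of $\mathcal C$ has declined to move at $x^r$. Since $\tilde F$ is a fixed map, nobody moves again until someone joins or a Fade starts.

*Nobody else joins.* In the last $Bw$ ticks of $I$, each $i\notin\mathcal C$ reads $\tilde F_i(x^r)$ at least $w$ times and does not join. Hence $\tilde F_i(x^r)=b_i$.

While the profile remains $x^r$, an alarm of $i$ would need a baseline other than $b_i$. That requires $w$ consecutive readings different from $b_i$. These would have occurred in $(t_r,t_r+W)$, before the profile reached $x^r$, and would have made $i$ join before the end of $I$. So no such alarm rings, and $\mathcal C_r=\mathcal C$.

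*Timing.* Each participant takes its last step of (b) in $[t_r+W-1,t_r+2BW]$. No Fade starts before $t_r+4BW$. This proves properties 2–4. All these Rounds finish by
$$t_r+W+B(W+4BW+\Lambda)\le t_r+2B\Lambda,$$
which proves property 1. Since $G-2B\Lambda=B\Lambda>2BW$, the induction hypothesis holds for $r+1$.

The events of round $r$ before its Fades depend only on $\hat x$, the schedule and the anchors. By induction they do not depend on the coins used in Fades. The same is then true of the starting times and endpoints of all Fades.

Finally, all Commits finish by $t_1+Q+B(Q+\Lambda)\le t_1+3BQ$, and all players are waiting within $BZ$ more ticks. Since $T=2BZ$ and $Z\ge4Q$, tick $t_1+T$ is clean. ∎

**Proof of Lemma 2.** Fix a player $i$ and a quiet tick $t$ at which it is active. Let $t_r$ be the last round start before $t$. The window lies after $t_r+W$ and before any later round. The Fades of round $R$ end at least $B\Lambda>2BW$ ticks before any Commit starts. So the window meets at most one Fade of each player, and all changes of action within it come from these Fades. By Lemma 1, their timing and endpoints are deterministic.

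Two facts follow.

- The profile at a tick $t'$ in the window depends only on Fade coins tossed in $[t'-B,t'-1]$. Profiles at ticks spaced at least $B$ apart are thus mutually independent.
- Each player's switching probability varies by at most $2BW/\Lambda=1/(4N)$ over the window. The laws of any two profiles in the window are thus within $1/4$ in total variation.

Condition on the oldest reading being $b$. For this fixed vector, let $\pi(t')$ be the unconditional probability that $\tilde F_i(x(t'))=b$. By the second fact, either $\pi\le3/4$ throughout the window or $\pi\ge1/2$ throughout.

In the first case, an alarm requires the readings numbered $1+B,1+2B,\dots,1+\ell B$ to equal $b$. In the second case, it requires $\ell$ of the newest $w$ readings, chosen $B$ steps apart, to differ from $b$. By the first fact, the chosen readings are independent of each other and of the oldest one. In both cases the probability is at most $(3/4)^\ell\le p$.

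A union bound over at most $NT$ pairs $(i,t)$ completes the proof. ∎

**Proof of Lemma 3.** Put $y_i^r=\hat x_i$ for $i\notin\mathcal C_r$, and $y^0=\hat x$. Define
$$v_i^r=\frac{a_i^r-y_i^r}{\eta}\quad(i\in\mathcal C_r),\qquad v_i^r=0\quad(i\notin\mathcal C_r).$$

*One round.* For every player, participant or not,
$$v_i^r\in\tilde F_i(x^r)-s_i+\mathcal N_i(y_i^r).$$
For $i\in\mathcal C_r$, this is the optimality condition of the projection. For $i\notin\mathcal C_r$, it follows from $\tilde F_i(x^r)=b_i$ and $s_i\in b_i+\mathcal N_i(\hat x_i)$. Since $L\|y^r-x^r\|\le6L\sqrt N\eta\theta\le\theta$, we get
$$\mathrm{dist}\big(v_i^r,\;F_i(y^r)-s_i+\mathcal N_i(y_i^r)\big)\le2\theta.\tag{4}$$

Let $x^\circ$ solve the shifted game, and write $E_i^r=\|y_i^r-x_i^\circ\|^2$ and $E^r=\sum_iE_i^r$. By (3) and (4),
$$\langle v^r,y^r-x^\circ\rangle\ge\mu E^r-2\theta\sqrt ND.$$
Only participants contribute to the left side. Multiply by $2\eta$ and use the identity $2\langle a-y,y-x\rangle=\|a-x\|^2-\|y-x\|^2-\|a-y\|^2$. This gives
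$$\sum_{i\in\mathcal C_r}E_i^r+\eta^2\|v^r\|^2+4\lambda E^r\le\sum_{i\in\mathcal C_r}\|a_i^r-x_i^\circ\|^2+4\eta\theta\sqrt ND.\tag{5}$$

*Missed rounds.* Let $i\in\mathcal C_r$, let $r'$ be the previous round it joined, and put $n=r-r'-1$. The number of ticks between its two starts is at least $(n+1)G/2$ and less than $2(n+1)BG$, because $W\le G/2$. Its step count $k$ thus satisfies $(n+1)G/(2B)\le k<2(n+1)BG$. The exponent $m$ in part (a) therefore obeys
$$m\le n,\qquad n+1\le4B^2(m+1).\tag{6}$$
If $r$ is the player's first round, take $r'=0$ and $m=n$. This satisfies (6) and gives the correct anchor $\hat x_i$.

In either case $a_i^r=(1-\lambda)^my_i^{r'}+(1-(1-\lambda)^m)\hat x_i$. Let $\rho=(1+\lambda)^{1/(4B^2)}$. By (6) and $\rho(1-\lambda)\le1$,
$$\rho^{n+1}(1-\lambda)^m\le1+\lambda,\qquad1-(1-\lambda)^m=\lambda\sum_{h=1}^m(1-\lambda)^{h-1}\le2\lambda\sum_{h=1}^n\rho^{-h}.$$
In every missed round $h$ we have $E_i^h=\|\hat x_i-x_i^\circ\|^2$. Convexity of the squared norm now gives
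$$\rho^r\|a_i^r-x_i^\circ\|^2\le(1+\lambda)\rho^{r'}E_i^{r'}+2\lambda\sum_{r'<h<r}\rho^hE_i^h.\tag{7}$$

*Summation.* Multiply (5) by $\rho^r$, sum over $r=1,\dots,q$, and insert (7). Each pair (player, round) occurs at most once on the right sides of (7). Its coefficient is $1+\lambda$ for round $0$ or a joined round, and $2\lambda$ for a missed round. After cancellation,
$$\sum_{r=1}^q\rho^r\big(\eta^2\|v^r\|^2+2\lambda E^r\big)\le2D^2+4\eta\theta\sqrt ND\sum_{r=1}^q\rho^r.$$
Since $\ln\rho\ge\lambda/(8B^2)$, we have $\sum_{r\le q}\rho^{r-q}\le1+1/\ln\rho\le9B^2/\lambda$. Also $\rho^{-q}\le e^{-\ell}$ for $q>R/2$. Keep only the last term on the left, and use (2) and the value of $\theta$. For $R/2<q\le R$ this yields $\eta^2\|v^q\|^2+2\lambda E^q\le2\lambda\sigma^2$. Hence
$$\|y^q-x^\circ\|\le\sigma,\qquad\|v^q\|\le\sigma\sqrt{\mu/\eta}\le3L\sqrt N\sigma.\tag{8}$$

*Commit.* A player who joined more than $R/2$ rounds commits to the output of its last one, whose index exceeds $R/2$. Any other player keeps $\hat x_i$, and it missed some round with index above $R/2$ because $R$ is odd. So for every $i$ there is $q_i>R/2$ with $x_i^+=y_i^{q_i}$.

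By (8), $\|x^+-x^\circ\|\le\sqrt N\sigma$, and so $\|x^+-y^{q_i}\|\le2\sqrt N\sigma$. Apply (4) in round $q_i$, where the normal cone is exactly $\mathcal N_i(x_i^+)$:
$$\mathrm{res}_i(x^+)\le\|s_i\|+\|v_i^{q_i}\|+2\theta+2L\sqrt N\sigma\le\|s_i\|+2\theta+5L\sqrt N\sigma.$$
Finally, $s_j=0$, and $\|s_i\|\le\mathrm{res}_i(\hat x)+\theta$ for $i\ne j$. The claim follows from $3\theta+5L\sqrt N\sigma\le6L\sqrt N\sigma=\epsilon/(4N^{3/2})$. ∎

**Proof of Lemma 4.** Call a player *busy* from the first step of a Session to the last step of the following Commit. Only busy players change their actions. A busy period lasts at most $B(Q+\Lambda)\le2BQ$ ticks. At least $Z$ ticks separate two busy periods of the same player.

The interval $[t,t+Z)$ therefore meets at most one busy period per player. Removing these periods leaves at least $2NBQ$ ticks, in at most $N+1$ intervals. One of these intervals has at least $BQ>2BW$ ticks. The profile is constant on it, so no alarm can ring at the next tick. By induction, nobody becomes busy again until a leader appears.

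All sleeping players resume waiting within $BZ$ further ticks. Since $Z+BZ\le T$, tick $t+T$ is clean. ∎

## C Proof of Proposition 1

Let $n=2k$ and $\beta=1/(2\sqrt k)$. Both players act on the unit ball of $\mathbb R^d$. Draw orthonormal vectors $e_1,\dots,e_n\in\mathbb R^{2d}$ uniformly at random, with odd indices in the first player's block and even indices in the second's. Put
$$A=\tfrac12\sum_{h<n}\big(e_{h+1}e_h^\top-e_he_{h+1}^\top\big),\qquad F(x)=Ax-\beta e_1.$$
The matrix $A$ is skew-symmetric, exchanges the two blocks, and has norm at most $1$. So $F$ is the monotone operator of a bilinear zero-sum game.

Let $y=k^{-1/2}\sum_h(-1)^{h+1}e_h\in X$. Then $Ay=\beta(e_1+e_n)$, and
$$\langle F(x),x-y\rangle=\beta\langle x,e_n\rangle+2\beta^2.$$
Since $\|x-y\|\le3$, the condition $|\langle x,e_n\rangle|\le\beta$ implies $\mathrm{res}(x)\ge\beta^2/3=1/(12k)$.

Let $\vartheta=\min\{\beta,\theta/\sqrt n\}$. Let $h(x)$ be the largest $h$ with $|\langle x,e_h\rangle|>\vartheta$, or $0$ if there is none. Define $\tilde F(x)=F(P_{h(x)}x)$, where $P_h$ projects onto the span of $e_1,\dots,e_h$. This satisfies Assumption 3.

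Activate both players at ticks $0,B,2B,\dots$. Consider an auxiliary run in which the reply at tick $mB$ uses the largest index $h\le m$ that passes the threshold. By induction, $x(mB)$ in that run depends only on the rule's coins and on $e_1,\dots,e_m$. Given these, each $e_h$ with $h>m$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. Chebyshev's inequality gives
$$\Pr\big(|\langle x(mB),e_h\rangle|>\vartheta\big)\le\frac1{\vartheta^2(d-k)}.$$

Take $d\ge k+2n^2/\vartheta^2$. With probability at least $1/2$, none of these events occurs for $0\le m<h\le n$. The auxiliary and actual runs then coincide, and $|\langle x(t),e_n\rangle|\le\beta$ for all $t\le(n-1)B$. By averaging, some fixed choice of the vectors has the same property.

For the strongly monotone statement, add $\mu x$ to $F$ and $\tilde F$, with $\mu=1/(48k)$. This reveals nothing new to the players. It changes the residual by at most $\sqrt2\mu\le1/(24k)$, and it gives $\kappa\le(1+\mu)/\mu\le49k$. ∎
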